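\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\Pr}{{\bf Pr}}
\newcommand{\E}{{\bf E}}
\newcommand{\cl}{{\rm cl}}

\title{Deterministic Estimation of the Number of Defectives\\ with Few Tests per Item}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that at most $D$ out of $n$ items are defective, and that their number has to be estimated deterministically within a constant factor $\Delta>1$. Bshouty and Haddad-Zaknoon showed that this takes $\Theta(D\log(n/D))$ group tests, with or without adaptivity. We ask what non-adaptive algorithms can achieve when every item may enter only a constant number $\gamma\ge2$ of tests.

A random design makes $O(D(n/D)^f)$ tests, where $f=\Delta^2/(\gamma(\Delta^2-1))$. We prove that, as $D$ and $n/D$ grow, this exponent is optimal in each of the following cases: $D=n^{o(1)}$ and $\Delta^2\ge3$ (or $\Delta^2\ge2$ for even $\gamma$); $\gamma=2$ and $\Delta^2\ge2$; and $\Delta^2$ a multiple of $\gamma$. In all other cases with $\Delta^2\ge2$, the lower bound holds with $\Delta^2+\gamma-2$ in place of $\Delta^2$. Adaptive algorithms achieve the exponent $1/\gamma$, so here adaptivity saves a polynomial factor.

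We also treat tests of size at most $n^\theta$, with no limit on the tests per item. For $\Delta^2\ge3$ and growing $D=n^{o(1)}$, the optimal number of non-adaptive tests is $(\lceil\Gamma\rceil+o(1))n^{1-\theta}$, provided that $\Gamma=\Delta^2/((\Delta^2-1)(1-\theta))$ is not an integer.
\end{abstract}

\section{Introduction}

In \emph{group testing}, an unknown subset $I$ of $n$ items is \emph{defective}. A \emph{test} is a set of items, and its answer tells whether that set contains a defective. The method was introduced for screening blood samples~\cite{Dor43}. It has long been used also when only the number $d=|I|$ is wanted, for instance to measure infection rates among insects~\cite{Tho62}. An algorithm is \emph{non-adaptive} if it fixes all its tests before it sees any answer.

We consider deterministic algorithms that receive a bound $D\ge d$ and must return $\hat d$ with $d/\Delta\le\hat d\le\Delta d$. Agarwal et al.~\cite{AFM17} proved that non-adaptive algorithms need $\Omega((D/\Delta^2)\log(n/D))$ tests. Bshouty and Haddad-Zaknoon~\cite{BH20} extended this bound to adaptive algorithms. They also gave a non-adaptive algorithm with $O((D/\Delta^2)(\log(n/D)+\log\Delta))$ tests. For constant $\Delta$, therefore, neither adaptivity nor the value of $\Delta$ changes the complexity by more than a constant factor.

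The non-adaptive designs of~\cite{BH20} put a typical item into $\Omega(\log(n/D))$ tests. A physical sample can be divided only a few times, and a pool can be diluted only so far. These two constraints were studied, for the task of identifying the defectives, by Gandikota et al.~\cite{GGJZ19} and Inan et al.~\cite{IKO20}. Suppose that each item may enter at most $\gamma$ tests, where $\gamma$ is a constant. The adaptive algorithm of Li~\cite{Li62} then finds all the defectives with $O(D(n/D)^{1/\gamma})$ tests. Since $d$ defectives cause at most $\gamma d$ positive answers, the counting argument of~\cite{AFM17,BH20} gives a lower bound of the same order for estimation.

We show that non-adaptive estimation is polynomially harder, and that $\Delta$ enters the exponent. For $\alpha>1$ let
$$f_\gamma(\alpha)=\frac{\alpha}{\gamma(\alpha-1)}.$$
A routine random construction makes $O(D(n/D)^{f_\gamma(\Delta^2)})$ tests. Our main results are lower bounds, valid for every design and every way of decoding the answers. They show that this exponent is optimal for growing $D=n^{o(1)}$ and every real $\Delta^2\ge\gamma/\lfloor\gamma/2\rfloor$, a range that includes all $\Delta^2\ge3$. The assumption $D=n^{o(1)}$ is not needed when $\gamma=2$ or when $\Delta^2$ is a multiple of $\gamma$. For example, with two tests per item and $\Delta=2$, the answer is $D(n/D)^{2/3-o(1)}$, while adaptive algorithms need $\Theta(D(n/D)^{1/2})$ tests.

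From the exponent we derive the leading constant for tests of bounded size. For example, with tests of size at most $\sqrt n$, $\Delta=2$ and growing $D=n^{o(1)}$, the optimal number of tests is $(3+o(1))\sqrt n$. Table~\ref{tbl} lists the bounds for $\gamma$ tests per item.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|c|}
\hline
Bound & Algorithm & Tests & Condition & Ref.\\ \hline\hline
Upper & Adaptive & $D(n/D)^{1/\gamma}$ & -- & \cite{Li62}\\ \hline
Upper & Non-adaptive & $D(n/D)^{f_\gamma(\Delta^2)}$ & -- & Theorem~\ref{upper}\\ \hline\hline
Lower & Non-adaptive & $D(n/D)^{1/\gamma}$ & -- & Counting\\ \hline
Lower & Non-adaptive & $n^{f_\gamma(\Delta^2)-o(1)}$ & $\Delta^2\ge\gamma/\lfloor\gamma/2\rfloor$ & Theorem~\ref{lowA}\\ \hline
Lower & Non-adaptive & $D(n/D)^{f_\gamma(\Delta^2)-o(1)}$ & $\gamma=2\le\Delta^2$, or $\Delta^2\in\gamma\mathbb{N}$ & Theorem~\ref{lowB}\\ \hline
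Lower & Non-adaptive & $D(n/D)^{f_\gamma(\Delta^2+\gamma-2)-o(1)}$ & $\Delta^2\ge2$ & Theorem~\ref{lowB}\\ \hline
\end{tabular}
\caption{Deterministic estimation with $\gamma\ge2$ tests per item. Here $\gamma,\Delta$ are fixed and $D,\ n/D\to\infty$.}
\label{tbl}
\end{table}

The closest earlier work is in extremal graph theory. For $\gamma=2$, the tests are the vertices of a graph and the items are its edges. Theorem~\ref{lowA} then says the following, for every real $\alpha\ge2$ and $\epsilon>0$. A large graph with $m$ vertices and $m^{2-2/\alpha+\epsilon}$ edges has a set $S$ of boundedly many edges whose endpoints span more than $\alpha|S|$ edges.

At this density, Janzer, Sudakov and Tomon~\cite{JST24} find a subgraph of bounded size and average degree at least $\alpha$. They also treat subgraphs of polynomial size. However, covering such a subgraph may take almost one edge per vertex, so their theorems give the exponent $f_2(2\Delta^2)$ instead of $f_2(\Delta^2)$. For certain discrete values of $\alpha$, suitable subgraphs of bounded size are known from Tur\'an-type results, such as those on theta graphs~\cite{FS83} and on regular graphs~\cite{Jan23a,Jan23b}.

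As in~\cite{JST24}, we use the balanced rooted trees of Bukh and Conlon~\cite{BC18}. Some part of such a tree can be redrawn in many ways while the rest stays fixed. That part may have an odd number of vertices, and then it cannot be covered efficiently. The new step is to balance the tree with respect to unequal weights, chosen according to the given design. This yields two odd parts that complement each other. We join them along an edge and redraw them in turn.

The exponent remains open for $\Delta^2<\gamma/\lfloor\gamma/2\rfloor$. It also remains open for polynomially large $D$ when $\gamma\ge3$ and $\Delta^2$ is not a multiple of $\gamma$.

\section{Definitions and Preliminary Results}

A \emph{design} is a family of tests on the items $[n]$. It \emph{estimates within $\Delta$} if, for every defective set of size $d\le D$, a number $\hat d\in[d/\Delta,\Delta d]$ can be computed from the answers. Let $m_\gamma(n,D,\Delta)$ be the least number of tests in such a design in which every item is in at most $\gamma$ tests. Throughout, $\gamma$ and $\Delta$ are constants, and $O(\cdot)$ may depend on them. The function $f_\gamma$ is decreasing, and $s=f_\gamma(\alpha)$ is equivalent to $\alpha=\gamma s/(\gamma s-1)$.

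The \emph{closure} $\cl(S)$ of a set $S$ of items consists of the items all of whose tests meet $S$. The second part of the next lemma is the observation behind the lower bounds of~\cite{AFM17,BH20}.

\begin{lemma}\label{closure}
\begin{enumerate}
\item If $|\cl(S)|\le\Delta^2|S|$ whenever $|S|\le D$, then the design estimates within $\Delta$.
\item If the design estimates within $\Delta$, then $|\cl(S)|\le\Delta^2|S|$ whenever $|S|\le(D-1)/\Delta^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The set $\cl(I)$ consists of the items that are in no negative test. For the first part, output $|\cl(I)|/\Delta$.

If the second part fails for $S$, choose $S\subseteq S'\subseteq\cl(S)$ with $|S'|=\lfloor\Delta^2|S|\rfloor+1\le D$. The sets $S$ and $S'$ give the same answers. Hence $|S'|/\Delta\le\hat d\le\Delta|S|$, a contradiction.
\end{proof}

We will use $\binom{a}{b}\le(ea/b)^b$, and the fact that a set of size $a$ has at most $\binom{a+b}{b}$ multisets of size $b$.

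\section{Upper Bound for Few Tests per Item}

This section gives the construction that our lower bounds are measured against. Its analysis is the usual union bound for list-disjunct matrices; see, e.g.,~\cite{INR10}.

\begin{theorem}\label{upper}
For fixed $\gamma\ge1$ and $\Delta>1$, and all $1\le D\le n$,
$$m_\gamma(n,D,\Delta)=O\left(D(n/D)^{f_\gamma(\Delta^2)}\right).$$
\end{theorem}
\begin{proof}
Let $\alpha=\Delta^2$ and $f=f_\gamma(\alpha)$. If $f\ge1$, test each item separately. Otherwise, take $\gamma$ groups of $q$ tests each, and put every item in one uniformly random test of each group, independently.

For $1\le j\le D$ let $\ell=\lfloor\alpha j\rfloor+1-j>(\alpha-1)j$. The probability that the closure of some $j$ items contains $\ell$ further items is at most
$$\binom nj\binom n\ell\left(\frac jq\right)^{\gamma\ell}
\le\left(C_0\left(\frac{j(n/j)^f}{q}\right)^{\gamma}\right)^{\ell}
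\le\left(C_0\left(\frac{D(n/D)^f}{q}\right)^{\gamma}\right)^{\ell},$$
where $C_0$ depends only on $\alpha$. For a large constant $C$ and any $q\ge CD(n/D)^f$, this is at most $4^{-j}$. By Lemma~\ref{closure}, the design estimates within $\Delta$ with probability at least $2/3$.
\end{proof}

\section{Lower Bounds for Few Tests per Item}

We now turn to our two main results. The first matches Theorem~\ref{upper} when $D=n^{o(1)}$.

\begin{theorem}\label{lowA}
Let $\gamma\ge2$, $\Delta^2\ge\gamma/\lfloor\gamma/2\rfloor$ and $\eta>0$. There is a constant $C$ such that, for $C\le D\le n$,
$$m_\gamma(n,D,\Delta)\ge n^{f_\gamma(\Delta^2)-\eta}.$$
\end{theorem}

\begin{theorem}\label{lowB}
Let $\gamma\ge2$, $\Delta^2\ge2$ and $\eta>0$. Write $\Delta^2=a\gamma+b$ with $a$ an integer and $0\le b<\gamma$, and let $\alpha^*=\gamma(a+\min\{1,b/2\})$. There is a constant $C$ such that, for $C\le D\le n/C$,
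$$m_\gamma(n,D,\Delta)\ge D(n/D)^{f_\gamma(\alpha^*)-\eta}.$$
\end{theorem}

We always have $\alpha^*\le\Delta^2+\gamma-2$. If $\gamma=2$ or $b=0$, then $\alpha^*=\Delta^2$.

Both theorems come from one lemma. A \emph{system} consists of $n$ items, disjoint alphabets $\Sigma_1,\ldots,\Sigma_g$, and, for every item, one symbol from each alphabet. A set of symbols \emph{spans} the items all of whose symbols belong to it. A set of items spans what its symbols span.

\begin{lemma}\label{main}
Fix an integer $g\ge2$ and reals $\alpha,s_1,\ldots,s_g>0$. Suppose that $\sigma:=s_1+\cdots+s_g-1>0$ and that $\rho_k:=s_k/\sigma>1$ for every $k$. Suppose there is an infinite sequence of systems, each with an integer $t\ge1$, such that:
\begin{enumerate}
\item $r:=n/t\to\infty$, and $|\Sigma_k|\le tr^{s_k}$ for every $k$.
\item For every constant $K$, in all but finitely many of the systems, every set $S$ of at most $Kt$ items spans at most $\alpha|S|$ items.
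\end{enumerate}
Then
$$\alpha\ge\rho_1+\rho_2+\sum_{k=3}^g(\lceil\rho_k\rceil-1).$$
\end{lemma}

The hypotheses of Lemma~\ref{main} are in force until the end of Section~\ref{sec:main}. Since $s_l>\sigma\ge s_k+s_l-1$ for $l\ne k$, every $s_k$ is less than $1$. We delete unused symbols. By choosing one item for each symbol, we see that any $O(t)$ symbols span $O(t)$ items.

The sets and rules below are sequences, with one member for each system. Trees and constants do not depend on the system. To avoid passing to subsequences, we take all limits, including those in $o(\cdot)$, along a fixed non-principal ultrafilter. A statement need only hold for a set of systems that belongs to the ultrafilter. In particular, every bounded sequence has a limit. An event is \emph{large} if its probability has a positive limit. A set $X$ of items is large if $|X|/n$ has a positive limit.

\subsection{Trees and Gadgets}

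A \emph{tree} $T$ is a finite hypergraph with the following properties. Every node has a \emph{type} in $[g]$. Every edge consists of one node of each type. The edges can be ordered so that each edge after the first meets the union of the earlier ones in exactly one node. Let $e(T)$ be the number of edges, and let $d_T(z)$ be the number of edges at the node $z$. If $z$ has type $k$, we write $s(z)=s_k$ and $\rho(z)=\rho_k$.

A \emph{copy} $\phi$ of $T$ assigns an item to every edge and a symbol $\phi(z)$ of the right type to every node, so that the nodes of each edge carry the symbols of its item. Let $\deg(y)$ be the number of items with the symbol $y$. In a \emph{random copy}, the first edge gets a uniform item. Each later edge gets a uniform item among those that have the symbol of the node at which it is attached. The probability of $\phi$ is
\begin{equation}\label{law}
\pi(\phi)=\frac1n\prod_z\deg(\phi(z))^{1-d_T(z)},
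\end{equation}
which does not depend on the order of the edges. Hence the restriction of a random copy to a subtree is a random copy of that subtree. Given the restriction, the remaining branches grow independently from its nodes. In particular, every edge gets a uniform item, and so
\begin{equation}\label{invdeg}
\E\left[1/\deg(\phi(z))\right]\le r^{s(z)-1}.
\end{equation}

The following is a form of Sidorenko's inequality for trees~\cite{Sid93}.

\begin{lemma}\label{sid}
For every nonempty set $X$ of items, a random copy of $T$ has all its items in $X$ with probability at least $(|X|/n)^{e(T)}$.
\end{lemma}
\begin{proof}
Define $\deg'$ and $\pi'$ as above, using only the items of $X$. Under $\pi'$, the ratio $\deg(\phi(z))/\deg'(\phi(z))$ has expectation at most $n/|X|$. Also $\sum_z(d_T(z)-1)=e(T)-1$. By (\ref{law}) and Jensen's inequality, $\E_{\pi'}\ln(\pi'/\pi)\le e(T)\ln(n/|X|)$. The required probability is $\E_{\pi'}[\pi/\pi']$, and a second use of Jensen's inequality gives the bound.
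\end{proof}

A \emph{gadget} is a tree with a sequence $P=(z_1,\ldots,z_\ell)$ of distinct nodes, its \emph{spine}, such that:
\begin{enumerate}
\item Either $\ell=1$, or the types along $P$ alternate between $1$ and $2$.
\item Every two consecutive spine nodes lie in a common edge, called a \emph{link}. Every other edge contains exactly one spine node and is called a \emph{leg}.
\item One leg at $z_1$ is designated as the \emph{port}.
\end{enumerate}
The nodes outside the spine form the \emph{boundary}. For a set $R$ of nodes, $T[R]$ denotes the hypergraph formed by the edges that meet $R$. If $R$ is a nonempty interval of the spine, then $T[R]$ is a gadget with spine $R$. Its port is the link that precedes $R$, or the old port if $z_1\in R$.

\subsection{Loose Sets of Copies}

A \emph{sample} of a tree consists of $t$ independent random copies $\phi_1,\ldots,\phi_t$. Its \emph{multiset at} $z$ is $\{\phi_1(z),\ldots,\phi_t(z)\}$.

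A \emph{rule} for a gadget is a map, possibly randomized, that receives the multisets of a sample at the boundary nodes. It returns a nonempty list of at most $2^{Kt}$ sets, each of at most $Kt$ symbols, for some constant $K$. In the next definition, $B$ ranges over this list.

\begin{definition}
A set $A$ of copies of a gadget with spine $P$ is \emph{loose} if every rule satisfies
$$\E\max_B\big|\{i:\phi_i\in A,\ \phi_i(P)\cap B\ne\emptyset\}\big|=o(t).$$
It is \emph{predictable at} $z\in P$ if, for every constant $\delta>0$, some rule satisfies
$$\E\min_B\big|\{i:\phi_i\in A,\ \phi_i(z)\notin B\}\big|\le\delta t.$$
\end{definition}

Informally, redrawing the copies of a loose set while keeping the boundary multisets produces new symbols along the whole spine.

\begin{lemma}\label{dich}
If $A$ is not loose, then some large $A'\subseteq A$ is predictable at some spine node.
\end{lemma}
\begin{proof}
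There are a rule, a spine node $z$ and a constant $c>0$ with
$$\E\max_B|\{i:\phi_i\in A,\ \phi_i(z)\in B\}|\ge2ct.$$
By fixing its coins, we may assume that the rule is deterministic. Let $B^*$ be the first set in the list that attains the maximum. It is a symmetric function of the sample. Let $p(\phi)=\Pr[\phi_1(z)\in B^*\mid\phi_1=\phi]$ and $A'=\{\phi\in A:p(\phi)\ge c\}$. Then $\Pr[A']\ge c$.

Let $N,N'$ be constants, and divide $[t]$ into $N$ blocks of size at most $\lceil t/N\rceil$. For each block, do the following $N'$ times independently: complete the copies of the block to a sample by adding fresh random copies, and take the set $B^*$ of this sample. Let $U$ be the union of these $NN'$ sets. Then $|U|=O(t)$.

There is a rule whose list always contains $U$. It draws the fresh copies itself. It then goes over all ways of dividing each boundary multiset among the blocks, and over all ways of choosing one set from each of the $NN'$ resulting lists of the old rule. There are $2^{O(t)}$ possibilities.

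Fix an index $i$ and condition on $\phi_i=\phi\in A'$. Let $F$ be the indicator of $\phi(z)\in B^*$, as a symmetric function of the other $t-1$ copies of a sample. The block of $i$ has at most $(t-1)/N$ other members, so the variables of $F$ contain $N$ disjoint groups of that size. The functions $\E[F\mid\text{group}]-\E F$ are projections of $F$ on mutually orthogonal subspaces, and they have the same norm. Hence each has variance at most $1/N$.

By Chebyshev's inequality, except with probability $4/(c^2N)$, the block of $i$ is such that each repetition has $\phi(z)\in B^*$ with probability at least $c/2$. Therefore
$$\Pr[\phi(z)\notin U]\le\frac{4}{c^2N}+(1-c/2)^{N'},$$
which is at most $\delta$ when $N$ and $N'$ are large enough.
\end{proof}

\begin{lemma}\label{count}
Let $T$ be a gadget with spine $P$ such that $e(T)<\sum_{z\in P}\rho(z)$, and let $X$ be a large set of items. Then, for some interval $R$ of $P$, there is a large loose set of copies of $T[R]$ that use only items of $X$.
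\end{lemma}
\begin{proof}
Suppose not. We will show that many copies in a sample can be described too cheaply.

\medskip\noindent{\bf Step 1: Every interval is predictable.}
Let $\mathcal C$ be the set of copies of $T$ that use only items of $X$. It is large by Lemma~\ref{sid}. We shrink $\mathcal C$ once for each interval $R$, as follows. Let $A$ be the set of copies $\psi$ of $T[R]$ with $\Pr[\mathcal C\mid\psi]\ge\Pr[\mathcal C]/2$. Then $A$ is large and uses only items of $X$, so it is not loose. By Lemma~\ref{dich}, some large $A'\subseteq A$ is predictable at a node $z_R\in R$. Keep in $\mathcal C$ only the copies whose restriction to $T[R]$ is in $A'$. The set $\mathcal C$ remains large.

When all intervals have been treated, choose $\delta$ small compared with $\lim\Pr[\mathcal C]/|P|^2$. For each $R$, fix a deterministic rule that predicts at $z_R$ with error at most $\delta t$. Take a sample of $T$. Let $B_R$ be the set that attains the minimum when this rule is applied to the restriction of the sample to $T[R]$.

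Call an index $i$ \emph{good} if:
\begin{enumerate}
\item[(a)] $\phi_i(z_R)\in B_R$ for every interval $R$.
\item[(b)] For every node $z$, the multiplicity of $\phi_i(z)$ in the multiset at $z$ is at most $\deg(\phi_i(z))\,r^{s(z)-1}\log r$.
\end{enumerate}
By (\ref{invdeg}), the multiplicity in (b) divided by $\deg(\phi_i(z))$ has expectation at most $r^{s(z)-1}+t/n\le2r^{s(z)-1}$. So (b) fails with probability $o(1)$. Hence the expected number of good indices is at least $2ct$, for some constant $c>0$. With probability at least $c$, there are at least $h:=\lceil ct\rceil$ good indices.

\medskip\noindent{\bf Step 2: Good copies lie in one of few small sets.}
Fix $J\subseteq[t]$ of size $h$, and condition on the copies outside $J$. Suppose that all indices in $J$ are good. By a \emph{$J$-multiset} we mean a multiset $\{\phi_i(z):i\in J\}$.

First specify the $J$-multisets at the boundary nodes. This can be done in at most
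\begin{equation}\label{choices}
2^{O(t)}\prod_{z\notin P}r^{s(z)h}
\end{equation}
ways. These multisets determine the list of the rule for $P$. There are $2^{O(t)}$ choices for $B_P$. By (a), there are then $2^{O(t)}$ choices for the $J$-multiset at $z_P$. We now know the boundary multisets of the intervals into which $z_P$ splits $P$, and we continue recursively.

In the end we know all the $J$-multisets. Their $O(t)$ symbols span a set $Y$ of $O(t)$ items, which contains every item of every $\phi_i$ with $i\in J$. The number of candidates for $Y$ is bounded by (\ref{choices}), with a larger constant.

\medskip\noindent{\bf Step 3: Each candidate is unlikely.}
Fix a candidate $Y$, and expose the copies in $J$ one edge of $T$ at a time. The $h$ items of the first edge all lie in $Y$ with probability at most $2^{O(t)}r^{-h}$.

Consider a later edge, attached at $z$. Let $w_y$ be the multiplicity of the symbol $y$ in the $J$-multiset at $z$, which is already exposed. Let $Y_y$ be the number of items of $Y$ with the symbol $y$. Unless (b) has already failed, $w_y\le\deg(y)r^{s(z)-1}\log r$ for all $y$. Since $Y_y^{w_y}\le e^{Y_y}w_y^{w_y}$, the $h$ new items all lie in $Y$ with probability
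$$\prod_y\left(\frac{Y_y}{\deg(y)}\right)^{w_y}\le e^{|Y|}\left(r^{s(z)-1}\log r\right)^h.$$

Multiply over the edges, and sum over $Y$ and $J$. The probability that there are $h$ good indices is at most $2^{O(t)}(\log r)^{O(t)}r^{\kappa h}$, where
$$\kappa=\sum_{z\notin P}s(z)+\sum_z(d_T(z)-1)s(z)-e(T).$$
Since $\sum_zd_T(z)s(z)=(1+\sigma)e(T)$, we have $\kappa=\sigma\left(e(T)-\sum_{z\in P}\rho(z)\right)<0$. So this probability is $o(1)$, contrary to Step 1.
\end{proof}

\subsection{Redrawing the Gadgets in Turn}

The next lemma turns loose sets into a small set of items that spans many items.

\begin{lemma}\label{redraw}
Let $T$ be a tree, and let $P_1,\ldots,P_a$ be disjoint sets of nodes such that $T[P_j]$ is a gadget with spine $P_j$. Let $A_j$ be a loose set of copies of $T[P_j]$. Let $\mathcal C$ be the set of copies of $T$ whose restriction to $T[P_j]$ is in $A_j$ for every $j$. If $\mathcal C$ is large, and some $\mu$ edges of $T$ cover $P_1\cup\cdots\cup P_a$, then
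$$\sum_{j=1}^ae(T[P_j])\le\alpha\mu.$$
\end{lemma}
\begin{proof}
Take a sample of $T$, and let $\Phi$ be the multiset of its members that lie in $\mathcal C$. For a node $z$, let $W_z$ be the multiset $\{\phi(z):\phi\in\Phi\}$. A \emph{step for $P_j$} replaces $\Phi$ by a fresh draw from its conditional distribution given $\xi=(W_z)_{z\notin P_j}$. This preserves the distribution of $\Phi$, and changes $W_z$ only for $z\in P_j$. A \emph{sweep} performs the steps for $P_1,\ldots,P_a$ in order. We perform $M$ sweeps, where $M$ is a constant.

Consider a step for $P_j$. Let $B$ be the set of all symbols that have occurred before it, so $|B|=O(t)$. We claim that the expected number of $\phi$ in the new $\Phi$ with $\phi(P_j)\cap B\ne\emptyset$ is $o(t)$.

Given $\xi$, the new $\Phi$ is independent of $B$. So the pair $(\Phi,B)$ can be generated by taking a sample of $T$, forming $\Phi$ and $\xi$, and drawing $B$ from a distribution $\mathcal D_\xi$ that depends only on $\xi$. Define a rule for $T[P_j]$ as follows. It grows the remaining branches of $T$ at random from the elements of the boundary multisets. This extends the sample of $T[P_j]$ to a sample of $T$, of which the rule knows the multisets at all nodes outside $P_j$. It goes over the $2^{O(t)}$ ways $\xi'$ of choosing a sub-multiset of each of them, and lists a set drawn from $\mathcal D_{\xi'}$ whenever this distribution is defined. One of these choices is $\xi$. The claim now follows because $A_j$ is loose.

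Next, consider the pairs consisting of a member of a sample and an edge of $T$. Two such pairs from different members carry the same item with probability $1/n$. By (\ref{invdeg}), two pairs from the same member do so with probability at most $\max_kr^{s_k-1}$. So the expected number of pairs whose item is repeated is $o(t)$.

Every edge of $T[P_j]$ meets $P_j$. Hence a step for $P_j$ produces, in expectation, at least $e(T[P_j])\Pr[\mathcal C]t-o(t)$ distinct items that have not occurred before. If $S'$ is the set of all items that ever occur, then
$$\E|S'|\ge M\,\Pr[\mathcal C]\,t\sum_je(T[P_j])-o(t).$$

Let $S$ consist of all items of the initial $\Phi$, together with the items on the $\mu$ covering edges at the end of each sweep. A symbol placed at a node of $P_j$ during a sweep is still at that node when the sweep ends, so it belongs to an item of $S$. All other symbols occur in the initial $\Phi$. Thus $S$ spans $S'$. Since $|S|=O(t)$, we get $|S'|\le\alpha|S|$. Finally,
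$$\E|S|\le(e(T)+M\mu)\,\Pr[\mathcal C]\,t.$$
Therefore $M\sum_je(T[P_j])\le\alpha(e(T)+M\mu)$ for every $M$, and the lemma follows.
\end{proof}

\subsection{Choosing the Gadgets}\label{sec:main}

\begin{proof}[Proof of Lemma~\ref{main}]
Say that a set $X$ of items \emph{supports} a gadget \emph{through} a loose set $A$ if there is a constant $c>0$ such that
$$\Pr[A\mid\text{the port gets the item }x]\ge c\qquad\text{for all }x\in X.$$
This property passes to subsets of $X$. If $A$ is large and loose and uses only items of $X$, then a large subset of $X$ supports the gadget through $A$. Indeed, take the items $x$ for which the conditional probability is at least $\Pr[A]/2$.

For $k\ge3$, the \emph{$k$-star} is the gadget with one spine node, of type $k$, and $\lceil\rho_k\rceil-1$ legs. Lemma~\ref{count} applies to it. Treating $k=3,\ldots,g$ in turn, we obtain a large set $X_0$ that supports all the stars. If $g=2$, let $X_0$ be the set of all items. For the other gadgets, we count from now on only support through loose sets that use only items of $X_0$.

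Fix a real $\beta$ with $2\le\beta<\rho_1+\rho_2$, and an integer $L$ with $L\beta+1<L(\rho_1+\rho_2)$. Let $\mathcal L$ be the finite family of gadgets with at most $L\beta+1$ edges whose spine nodes have types in $\{1,2\}$. Choose a large $X\subseteq X_0$ that supports as many members of $\mathcal L$ as possible, and call these members \emph{available}. By maximality, every member of $\mathcal L$ that is supported by a large subset of $X$ is available. So Lemma~\ref{count} gives:
\begin{equation}\label{avail}
\text{if }T\in\mathcal L\text{ has spine }P\text{ and }e(T)<\sum_{z\in P}\rho(z),\text{ then some }T[R]\text{ is available.}
\end{equation}

The \emph{value} of a gadget $T$ with $\ell$ spine nodes is $e(T)-\beta\lfloor\ell/2\rfloor$. The gadget is \emph{even} or \emph{odd} according to $\ell$. The \emph{type} of an odd gadget is the common type of the two ends of its spine. For $k=1,2$, let $v_k$ be the largest value of an available odd gadget of type $k$. Since $\rho_k>1$, (\ref{avail}) shows that the gadgets with one spine node and one edge are available. Hence $v_1,v_2\ge1$.

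\medskip\noindent{\bf Claim.} Either some available even gadget has positive value, or $v_1+v_2\ge\beta$.

\medskip
Suppose that $v_1+v_2<\beta$. Give weight $v_1$ to the nodes of type $1$, and weight $\beta-v_1$ to the nodes of type $2$. Both weights are at least $1$. Take an alternating spine $z_1,\ldots,z_{2L}$. Let $c_i$ be the total weight of $z_1,\ldots,z_i$, minus $i$, and let $c_0=0$. Attach $\lfloor c_i\rfloor-\lfloor c_{i-1}\rfloor$ legs at $z_i$, and one more leg at each end of the spine.

The resulting gadget $T$ has $2L+1+\lfloor L(\beta-2)\rfloor\le L\beta+1$ edges. By (\ref{avail}), $T[R]$ is available for some $R=\{z_i,\ldots,z_j\}$. We have
$$e(T[R])=|R|+1+\lfloor c_j\rfloor-\lfloor c_{i-1}\rfloor>|R|+c_j-c_{i-1},$$
and the right side is the total weight of $R$. If $T[R]$ were odd of type $1$, its value would exceed $v_1$. If it were odd of type $2$, its value would exceed $\beta-v_1>v_2$. So it is even, and its value is positive. This proves the claim.

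\medskip
We now build a tree for Lemma~\ref{redraw}.

\smallskip\noindent{\bf Case I.} An available even gadget has positive value. Let its spine have $2\mu$ nodes. The gadget has more than $\beta\mu$ edges, and $\mu$ disjoint links cover its spine.

\smallskip\noindent{\bf Case II.} $v_1+v_2\ge\beta$. Take available odd gadgets of types $1$ and $2$ with values $v_1$ and $v_2$, and with $2j_1+1$ and $2j_2+1$ spine nodes. Identify their ports, node by node according to type. The type-$1$ node of the common port lies on the first spine, and its type-$2$ node lies on the second. So the spines stay disjoint, and the edges that meet each spine are exactly those of its own gadget. The port and $j_1+j_2$ links form $\mu=j_1+j_2+1$ disjoint edges that cover both spines. The edge counts of the two gadgets add up to $v_1+v_2+\beta(j_1+j_2)\ge\beta\mu$.

\smallskip
In both cases, for each of the $\mu$ covering edges and each $k\ge3$, attach $\lceil\rho_k\rceil-2$ new edges at its node of type $k$. This node becomes the spine of a $k$-star whose port is the covering edge.

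We check that, with probability bounded away from zero, a random copy of the whole tree has every gadget in its loose set. Start at the port of the even gadget, or at the common port. It gets an item of $X$ with probability $|X|/n$. Given this item, the one or two gadgets are independent, and each is in its loose set with probability at least a positive constant. If they are, then every covering edge carries an item of $X_0$. Given all this, the stars are independent, and each is in its loose set with probability at least a positive constant.

Lemma~\ref{redraw} now gives
$$\beta\mu+\mu\sum_{k=3}^g(\lceil\rho_k\rceil-1)\le\alpha\mu.$$
Divide by $\mu$, and let $\beta$ tend to $\rho_1+\rho_2$.
\end{proof}

\subsection{From Designs to Systems}

Given a design with $m$ tests and at most $\gamma$ tests per item, write the tests of each item as a $\gamma$-tuple, padded with blanks. Cutting the tuples into $g$ parts, at the same places for all items, defines a system. If $S$ spans an item in this system, then every test of that item meets $S$. So if the designs of a sequence estimate within $\Delta$, and $D/t\to\infty$, then Lemma~\ref{closure} gives the second hypothesis of Lemma~\ref{main} with $\alpha=\Delta^2$.

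\begin{proof}[Proof of Theorem~\ref{lowA}]
Suppose the theorem fails. Then there are a constant $s$ with $1/\gamma<s<f_\gamma(\Delta^2)$, and a sequence of designs that estimate within $\Delta$, with $D\to\infty$ and $m+1\le n^s$. Let $\rho=s/(\gamma s-1)$, so that $\gamma\rho>\Delta^2$.

Take $t=1$ and $g=2$, and cut the tuples into parts of lengths $\lfloor\gamma/2\rfloor$ and $\lceil\gamma/2\rceil$. We may take $s_1=\lfloor\gamma/2\rfloor s$ and $s_2=\lceil\gamma/2\rceil s$. Then
$$\rho_2\ge\rho_1=\lfloor\gamma/2\rfloor\rho>\lfloor\gamma/2\rfloor\Delta^2/\gamma\ge1.$$
Lemma~\ref{main} gives $\Delta^2\ge\rho_1+\rho_2=\gamma\rho$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lowB}]
Suppose the theorem fails. Then there are constants $1/\gamma<s'<s<f_\gamma(\alpha^*)$, and a sequence of designs that estimate within $\Delta$, with $D\to\infty$, $n/D\to\infty$ and $m\le D(n/D)^{s'}$. Let
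$$t=\left\lceil\frac{D}{\min\{\sqrt D,\log(n/D)\}}\right\rceil.$$
Then $D/t\to\infty$, and eventually $r=n/t\ge n/D$ and $m+1\le tr^s$.

Take $g=\gamma$, cut the tuples into single entries, and let $s_k=s$ for all $k$. Every $\rho_k$ equals
$$\rho=\frac{s}{\gamma s-1}>\frac{\alpha^*}{\gamma}=a+\min\{1,b/2\}\ge1,$$
where the last inequality uses $\Delta^2\ge2$. Lemma~\ref{main} gives $\Delta^2\ge2\rho+(\gamma-2)(\lceil\rho\rceil-1)$. If $b<2$, the right side exceeds $2a+b+(\gamma-2)a=\Delta^2$. If $b\ge2$, it exceeds $\gamma(a+1)>\Delta^2$. Either way we have a contradiction.
\end{proof}

\section{Tight Bound for Tests of Bounded Size}

In this section, an item may enter any number of tests, but the size of each test is limited.

\begin{theorem}\label{size}
Fix $0<\theta<1$ and $\Delta^2\ge3$, and suppose that
$$\Gamma=\frac{\Delta^2}{(\Delta^2-1)(1-\theta)}$$
is not an integer. Let $D\to\infty$ with $D=n^{o(1)}$. The least number of tests in a design that estimates within $\Delta$, and whose tests have size at most $n^\theta$, is
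$$(\lceil\Gamma\rceil+o(1))\,n^{1-\theta}.$$
\end{theorem}
\begin{proof}
Let $\gamma=\lceil\Gamma\rceil\ge2$, and fix $\delta>0$. We have $f_\gamma(\Delta^2)<1-\theta<f_{\gamma-1}(\Delta^2)$.

For the upper bound, use the random design in the proof of Theorem~\ref{upper}, with $q=\lceil(1+\delta)n^{1-\theta}\rceil$. Since $D=n^{o(1)}$, for large $n$ it estimates within $\Delta$ with probability at least $2/3$. The size of each test is binomial with mean at most $n^\theta/(1+\delta)$. By Chernoff's bound, all tests have size at most $n^\theta$ with probability $1-o(1)$.

For the lower bound, suppose that $m\le(\gamma-\delta)n^{1-\theta}$ tests suffice. Their sizes add up to at most $(\gamma-\delta)n$. So some $n'\ge\delta n/\gamma$ items are in at most $\gamma-1$ tests each. The design restricted to these items still estimates within $\Delta$.

If $\gamma\ge3$, Theorem~\ref{lowA} gives $m\ge n^{f_{\gamma-1}(\Delta^2)-o(1)}$. If $\gamma=2$, apply Lemma~\ref{closure} to sets of size $0$ and $1$. It shows that each of the $n'$ items is in some test, and that each test contains at most $\Delta^2$ of them. Hence $m\ge n'/\Delta^2$. Both conclusions contradict $m\le\gamma n^{1-\theta}$ for large $n$.
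\end{proof}

\end{document}
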